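# Online and offline free energy estimation from a single run of self-adjusted mixture sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adjusted mixture sampling yields an online estimator of free energies, and its draws yield an unstratified and a stratified offline estimator. Tan (2017) compared their asymptotic variances $\Sigma_1,\Sigma_2,\Sigma_3$ for global jumps, with the offline estimators computed from an ideal chain that knows the true free energies. We make the comparison for the adaptive run itself and extend it to local jumps. For positive densities with locally bounded ratios, under drift and small-set conditions, we prove convergence without truncation and a joint central limit theorem. When jumps, updates and estimation are all global, $\Sigma_3\le\Sigma_1\le\Sigma_2$ for any number of distributions, with explicit gaps. When they are all local and use Barker's rule, $\frac89\Sigma_3\le\Sigma_1\le\Sigma_2$, and $\frac89$ is best possible. For Metropolis local jumps, binary updates and reversible nonnegative definite moves, the local stratified estimator satisfies $\Sigma_3\le\frac94\Sigma_1$. In that same setting, the global stratified estimator can be worse than both by an arbitrarily large factor.

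## 1 Introduction

Let $\mathrm dP_j=q_j\,\mathrm d\mu/Z_j$, $j=1,\dots,m$, be probability distributions on a space $\mathcal X$, with $q_j$ computable and $Z_j$ unknown. The free energies $\zeta_j^*=\log(Z_j/Z_1)$ are to be estimated. Self-adjusted mixture sampling (Tan 2017) alternates between a jump of the label $j$ and a Markov move under $P_j$, and it tunes the label weights by stochastic approximation. Jumps are global if any label can be drawn, and local if only a neighboring label is proposed.

One run provides three estimators. The online estimator is the last iterate of the recursion. The unstratified and stratified offline estimators pool the draws, using respectively the target and the observed label frequencies. The global stratified estimator is also known as binless WHAM, MBAR or reverse logistic regression (Geyer 1994; Kong et al. 2003; Shirts & Chodera 2008). Its local version is Tan's locally weighted histogram analysis. We write $\Sigma_1,\Sigma_2,\Sigma_3$ for the online, unstratified and stratified asymptotic variances.

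Theorem 5 of Tan (2017) gives these matrices and shows that $\Sigma_3\le\Sigma_1$. It has three limitations.

1. The offline estimators are computed from a chain with weights fixed at the unknown $\zeta^*$. Their variances under the adaptive sampler are left open.
2. The inequality $\Sigma_1\le\Sigma_2$ is obtained only for $m=2$ or for exact sampling from each $P_j$.
3. Only global jumps and global estimation are treated, although the local methods are the practical ones for large $m$.

To our knowledge, these questions have remained open. For nonadaptive data, central limit theorems for the global stratified estimator are given by Geyer (1994), Roy et al. (2018) and Li et al. (2023), and finite-sample bounds by Micaletto (2026). Predescu et al. (2021) study a related adaptive sampler on a compact space. They show that, with several sampling steps per update, an online estimator can outperform MBAR computed from independent samples. Fort et al. (2015) prove stability and a central limit theorem for the weights of the partition-based Wang–Landau algorithm, with target and proposal densities bounded below. Atchadé (2010) and Fort et al. (2014) show that a changing invariant distribution can add a term to the variance of ergodic averages.

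This article has two aims. First, we find the joint limit of the three estimators from one adaptive run, under conditions (C1)–(C2) of Section 2. The iterates are not assumed to be bounded. In the global case this gives $\Sigma_3\le\Sigma_1\le\Sigma_2$ for every $m$.

Second, we determine how the comparison changes under local jumps. With Barker jumps, the local stratified estimator has at most $9/8$ times the online variance, for binary or Barker updates, and this constant is sharp. With Metropolis jumps and binary updates, the factor is at most $9/4$ if the moves are reversible and nonnegative definite. The global stratified estimator obeys no such bound. Thus local weighting, introduced to save computation, can also be arbitrarily more accurate than global weighting.

## 2 Self-adjusted mixture sampling

Assume throughout that $m\ge2$, that every $q_j$ is positive, and that the $\sigma$-field of $\mathcal X$ is countably generated. Fix positive weights $\pi_1,\dots,\pi_m$ with sum 1. For $\zeta\in\mathbb R^m$, put $\theta=(\zeta_2-\zeta_1,\dots,\zeta_m-\zeta_1)^{\mathrm T}$ and
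$$
p_\theta(j,\mathrm dx)\propto\pi_j\mathrm e^{-\zeta_j}q_j(x)\,\mu(\mathrm dx),\qquad
w_j(x;\theta)=\frac{\pi_j\mathrm e^{-\zeta_j}q_j(x)}{\sum_l\pi_l\mathrm e^{-\zeta_l}q_l(x)}.
$$
Let $\theta^*$ correspond to $\zeta^*$, and write $p_*=p_{\theta^*}$. Define $\delta_j(l,x)=1\{l=j\}$, $\delta=(\delta_2,\dots,\delta_m)^{\mathrm T}$ and $\pi_{(1)}=(\pi_2,\dots,\pi_m)^{\mathrm T}$.

Let $\Gamma$ be an irreducible stochastic matrix on the labels, with $\Gamma(l,j)>0$ if and only if $\Gamma(j,l)>0$. Positive diagonal entries are allowed. For neighbors $l,j$, put $R=\Gamma(j,l)w_j/\{\Gamma(l,j)w_l\}$. We use three *label kernels*. Each keeps $x$ fixed and moves from $l$ to $j\ne l$ with probability
$$
w_j\ \ \text{(global)},\qquad \Gamma(l,j)\min(1,R)\ \ \text{(Metropolis)},\qquad \Gamma(l,j)\frac R{1+R}\ \ \text{(Barker)}.
$$
All three are reversible with respect to $p_\theta$.

Let $\Psi_j$ be a Markov kernel preserving $P_j$, and let $\Psi$ move $(j,x)$ to $(j,x')$ with $x'\sim\Psi_j(x,\cdot)$. Choose a label kernel $J_\theta$ for the jumps and put $K_\theta=J_\theta\Psi$. Choose $U_\theta$ to be the identity or any of the label kernels. From fixed initial values, the algorithm repeats two steps.

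- *Sampling:* draw $Y_t=(L_t,X_t)$ from $K_{\theta_{t-1}}(Y_{t-1},\cdot)$.
- *Update:* set $\zeta_j^{(t)}=\zeta_j^{(t-1)}+\gamma_{t,j}\,U_{\theta_{t-1}}\delta_j(Y_t)/\pi_j$ for $j=1,\dots,m$.

The gains are deterministic, with $\gamma_{t,j}=t^{-1}+O(t^{-2})$. This covers Tan's optimal gain and its two-stage modification. The identity, global and Metropolis choices of $U$ give the binary, global and local update schemes of that paper.

Let $C=\operatorname{diag}(\pi_{(1)})-\pi_{(1)}\pi_{(1)}^{\mathrm T}$, the variance of $\delta$ under $p_*$. Since $C^{-1}=\operatorname{diag}(\pi_{(1)})^{-1}+\pi_1^{-1}\mathbf 1\mathbf 1^{\mathrm T}$, the update reads
$$
\theta_t=\theta_{t-1}+t^{-1}C^{-1}\{U_{\theta_{t-1}}\delta(Y_t)-\pi_{(1)}\}+O(t^{-2}).\tag{1}
$$

We impose two conditions.

**(C1)** There are a function $W:\mathcal X\to[1,\infty)$ and constants $0<\lambda<1$, $b<\infty$ with $\Psi_jW\le\lambda W+b$ for all $j$. The ratios $q_j/q_l$ are bounded on each set $\{W\le r\}$.

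**(C2)** For each $\theta$, the kernel $K_\theta$ is $\psi$-irreducible and aperiodic, and the sets $\{(l,x):W(x)\le r\}$ are small for it.

No uniformity in $\theta$ is required, and the moves need not be reversible. If $\mathcal X$ is finite, one can take $W=1$, and the conditions say only that each $K_\theta$ is irreducible and aperiodic.

## 3 Offline estimation from the adaptive run

Let $T_\theta$ be the global or the Barker kernel. The unstratified estimator $\tilde\theta_n$ solves
$$
\frac1n\sum_{t=1}^nT_\theta\delta(Y_t)=\pi_{(1)}.\tag{2}
$$
The stratified estimator $\hat\theta_n$ solves (2) with each $\pi_j$ replaced by $\hat\pi_j=n^{-1}\sum_t\delta_j(Y_t)$, both inside $T_\theta$ and on the right. The global choice of $T$ gives Tan's equations (16)–(17). The Barker choice gives locally weighted histogram analysis, equation (18) there and its stratified version.

A kernel written without a subscript is evaluated at $\theta^*$. Put
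$$
D=p_*\{(\delta-T\delta)\delta^{\mathrm T}\}.
$$
This is the Dirichlet form of $T$ on label indicators. It is symmetric, and it is positive definite because $T$ connects all labels.

Let $\mathcal B_\alpha$ be the Banach space of functions with finite norm $\sup|f(l,x)|/W(x)^\alpha$. For $f\in\mathcal B_{1/4}$, let $g$ solve the Poisson equation $g-Kg=f-p_*f$, and put
$$
\sigma^2(f)=p_*\{g^2-(Kg)^2\}.
$$
This is the asymptotic variance of $f$ under the ideal chain $K$. Let $G(f)$ be a centered Gaussian family, linear in $f$, with variance $\sigma^2(f)$. It is applied to vectors componentwise. All proofs are in the Appendix.

**Theorem 1.** *Assume (C1)–(C2), and let $J,U,T$ be any of the choices above. Almost surely, $\theta_n\to\theta^*$, and $\tilde\theta_n,\hat\theta_n$ exist uniquely for large $n$ and converge to $\theta^*$.*

*Let $\xi=C^{-1}G(U\delta)$, and let $\xi'$ be a copy of $\xi$ independent of $G$. Then, jointly in distribution, for any finite collection of $f\in\mathcal B_{1/4}$,*
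$$
\sqrt n\,(\theta_n-\theta^*)\to\xi,\tag{3}
$$
$$
n^{-1/2}\sum_{t=1}^n\{f(Y_t)-p_*f\}\to G(f)-\operatorname{cov}_{p_*}(f,\delta)(\xi+\xi'),\tag{4}
$$
$$
\sqrt n\,(\tilde\theta_n-\theta^*)\to D^{-1}\{G(T\delta)-(C-D)(\xi+\xi')\},\tag{5}
$$
$$
\sqrt n\,(\hat\theta_n-\theta^*)\to C^{-1}G(\delta)-D^{-1}G(\delta-T\delta).\tag{6}
$$

We note two consequences. First, (4) supplies the limit laws that Tan (2017, Section 4) takes as assumptions. The label frequencies are asymptotically normal at rate $n^{-1/2}$. For binary updates their limit is $-C\xi'$, which is independent of the online error. A centered within-label function $\{\phi-P_j\phi\}\delta_j$ is uncorrelated with $\delta$, so within-label averages have the same limit as under the ideal chain.

Second, the limit (6) does not involve $U$, $\xi$ or $\xi'$. Stratification removes the effect of adaptation to first order, whereas the unstratified estimator retains it.

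## 4 Comparison of the estimators

From now on, $\Sigma_1,\Sigma_2,\Sigma_3$ are the variance matrices of the limits (3), (5) and (6). All three refer to the same adaptive run. Matrix inequalities are in the nonnegative definite order.

**Theorem 2.** *Assume (C1)–(C2). Put $V=C\Sigma_1C$ and $B=D^{-1}-C^{-1}$.*

*(i) If $U=T$, then for each of the three jump kernels,*
$$
\Sigma_2=\Sigma_1+BVB\ \ge\ \Sigma_1.
$$

*(ii) If $J=U=T$ is the global kernel, then $\Sigma_3=\Sigma_1-BDB$. Hence, for every $m$,*
$$
\Sigma_3\le\Sigma_1\le\Sigma_2.
$$

*(iii) If $J=T$ is the Barker kernel, and $U=T$ or $U=I$, then*
$$
\Sigma_3\le\tfrac98\,\Sigma_1.
$$
*For either choice of $U$, the constant cannot be lowered, even for $m=2$ and finite $\mathcal X$.*

The formula for $\Sigma_3$ in (ii) is Tan's, now established for adaptive data. The formula for $\Sigma_2$ differs from Tan's ideal-chain value $D^{-1}VD^{-1}$. For example, it is strictly smaller when $m=2$, $V>0$ and $C>D$. Under (i), the unstratified error is asymptotically the online error plus an independent term, which is why the ordering holds in every dimension.

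The proofs of (ii) and (iii) treat stratification as a control variate of the kind studied by Dellaportas & Kontoyiannis (2012) and Berg et al. (2019). For global jumps its coefficient is optimal. For Barker jumps it is a least squares coefficient for a quadratic form that is within a factor 2 of the correct one. The number $9/8$ is the classical Kantorovich bound for that situation; see Bloomfield & Watson (1975). Our sharpness examples use nonreversible moves and a proposal that can keep the current label.

Serial tempering is usually run with Metropolis jumps, while the local estimator uses Barker's rule. Then $J\ne T$, and a different argument is needed.

**Theorem 3.** *Assume (C1)–(C2). Let $J$ be the Metropolis kernel, $T$ the Barker kernel with the same $\Gamma$, and $U=I$. If every $\Psi_j$ is reversible and nonnegative definite on $L^2(P_j)$, then*
$$
\Sigma_3\le\tfrac94\,\Sigma_1.
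$$
*If nonnegative definiteness is dropped, no finite constant is valid, even for $m=2$ and reversible moves on three points.*

The condition on the moves holds for random-scan Gibbs updates and for any even number of steps of a reversible kernel. The Metropolis sweeps in Tan's canonical Potts simulation are of the second kind. A related contrast between the Barker and Metropolis rules was found for waste recycling by Delmas & Jourdain (2009).

The constants $9/8$ and $9/4$ do not depend on $m$, the overlaps or the mixing rates. Global weighting has no comparable guarantee under local jumps.

**Theorem 4.** *Let $m=3$, let $\Gamma$ propose a uniformly chosen neighbor on the path $1,2,3$, let $J$ be the Metropolis or Barker kernel, and let $U=I$. There is a family of examples on a two-point space, satisfying (C1)–(C2) and having reversible nonnegative definite moves, with the following property. The asymptotic variances of the online and local stratified estimators of $\zeta_2^*$ remain bounded, while that of the global stratified estimator tends to infinity.*

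In these examples, label 3 overlaps perfectly with label 1 but contains a state that the sampler leaves very slowly. The global estimator uses the highly correlated draws from that state as though they were as informative as those from label 1.

## 5 Conclusion

Under (C1)–(C2), the comparison of online and offline estimators can be made for the sampler that is actually run. In the global case the three variances are totally ordered. In the settings of Theorems 2(iii) and 3, locally weighted histogram analysis loses at most a universal factor relative to the online estimator, while global weighting can lose without bound.

We do not claim that $9/4$ is sharp. For Metropolis jumps with the local update scheme, Theorem 1 gives the limits, but we have not proved a comparison of $\Sigma_3$ with $\Sigma_1$. Distributions with different supports, including partition-based settings, are outside our assumptions.

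## 6 Appendix

The proof of Theorem 1 begins with stability.

**Lemma 1.** *Under (C1), $\sup_t|\theta_t|<\infty$ almost surely.*

*Proof.* Let $\mathcal F_t$ be the history through time $t$. The drift condition gives $\sup_tE\,W(X_t)<\infty$ and
$$
E\{W(X_t)^{1/2}\mid\mathcal F_{t-1}\}\le\lambda^{1/2}W(X_{t-1})^{1/2}+b^{1/2}.
$$
By the strong law for martingale differences bounded in $L^2$, the averages $n^{-1}\sum_{t\le n}W(X_t)^{1/2}$ are almost surely bounded. Write $\operatorname{Av}_n$ for the average over $n<t\le2n$. Then
$$
\lim_{r\to\infty}\limsup_n\operatorname{Av}_n1\{W(X_t)>r\}=0.\tag{7}
$$
The same strong law gives, for all $l,j$,
$$
\operatorname{Av}_n1\{L_t=l,L_{t+1}=j\}-\operatorname{Av}_n\{\delta_l(Y_t)\,J_{\theta_t}\delta_j(Y_t)\}\to0.\tag{8}
$$

Fix a path satisfying (7)–(8), and put $\rho_t=\max_j\zeta_j^{(t)}-\sum_j\pi_j\zeta_j^{(t)}$. It suffices to bound $\rho_t$. Between times $n$ and $2n$, each coordinate changes by $O(1)$, and $\sum_j\pi_j\zeta_j$ increases by $\log2+o(1)$. We claim that $\rho_{2n}\le\rho_n$ whenever $\rho_n$ is sufficiently large. This bounds $\rho_{2^k}$, and hence $\rho_t$.

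If the claim fails, there is a sequence of $n$ along which $\rho_n\to\infty$ and $\rho_{2n}>\rho_n$. Pass to a subsequence on which each $\max_l\zeta_l^{(n)}-\zeta_j^{(n)}$ is bounded or tends to infinity. Let $A$ be the set of labels of the first kind. It is nonempty and proper. Uniformly over $n\le t\le2n$ and $x\in\{W\le r\}$, the bound on density ratios gives:

- (a) $w_j/w_l\to0$ for $j\in A$ and $l\notin A$. Thus every label kernel enters $A$ from outside with probability tending to zero.
- (b) For $l\in A$ and any neighbor $j$, the ratio $R$ is bounded away from zero. Thus so is the local jump probability from $l$ to $j$.

We show that $\operatorname{Av}_n1\{L_t\in A\}\to0$. For global jumps this follows from (7)–(8), because $w_j\to0$ for $j\in A$.

For local jumps, (a), (7) and (8) show that the frequency of entrances to $A$ tends to zero. The frequency of exits does too, since the two counts differ by at most one. By (b), (7) and (8), a label $l\in A$ has vanishing frequency whenever jumps from $l$ to some neighbor have vanishing frequency. This applies if $l$ has a neighbor outside $A$, or a neighbor whose own frequency vanishes. By connectivity, it applies to all of $A$.

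Now (a) and (7) give $\operatorname{Av}_nU_{\theta_{t-1}}\delta_j(Y_t)\to0$ for $j\in A$. These coordinates therefore change by $o(1)$ over the window. The maximum at both ends is attained in $A$, so $\rho_{2n}-\rho_n\to-\log2$. This is a contradiction. ∎

**Proof of Theorem 1.** We use the Poisson equation method of Benveniste et al. (1990) and Andrieu & Moulines (2006). Logarithmic weights like those in Step 4 also occur in adaptive allocation (Hu & Zhang 2004).

*Step 1: martingale approximation.* Let $\alpha\in\{1/4,1/2\}$. A $\psi$-irreducible aperiodic kernel satisfying geometric drift for a function with small sublevel sets converges geometrically in the corresponding weighted operator norm (Meyn & Tweedie 1993, Lemma 15.2.8 and Theorem 16.0.1). Applied to $W^\alpha$, this shows that $I-K_\theta+p_\theta$ is invertible on $\mathcal B_\alpha$.

The label kernels keep $x$ fixed, and their probabilities are Lipschitz in $\theta$ uniformly in $x$. Also $P_jW\le b/(1-\lambda)$. Hence $K_\theta$, $U_\theta$ and $p_\theta$ are Lipschitz in operator norm, and $(I-K_\theta+p_\theta)^{-1}$ is locally Lipschitz.

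For a locally Lipschitz family $f_\theta\in\mathcal B_\alpha$, set $g_\theta=(I-K_\theta+p_\theta)^{-1}f_\theta$. Then
$$
f_{\theta_{t-1}}(Y_t)-p_{\theta_{t-1}}f_{\theta_{t-1}}=e_t(f)+r_{t-1}-r_t+s_t,\tag{9}
$$
where
$$
r_t=K_{\theta_t}g_{\theta_t}(Y_t),\qquad
e_t(f)=g_{\theta_{t-1}}(Y_t)-r_{t-1},\qquad
s_t=r_t-K_{\theta_{t-1}}g_{\theta_{t-1}}(Y_t).
$$
For each $r$, the variables $e_t(f)1\{|\theta_{t-1}|\le r\}$ are martingale differences bounded in $L^{1/\alpha}$. By Lemma 1, $|r_t|+t|s_t|=O\{W(X_t)^\alpha\}$ almost surely. Moreover $W(X_t)=o(t^{4/3})$ almost surely, since $\sum_tt^{-4/3}E\,W(X_t)<\infty$.

Martingale convergence, summation by parts and Kronecker's lemma now give two almost sure statements.

- For $\alpha=1/2$, the series of the terms (9), each divided by $t$, converges.
- For $\alpha=1/4$, the sum of (9) over $t\le n$ is $M_n(f)+o(n^{1/3})$, where $M_n(f)=\sum_{t\le n}e_t(f)=o(n^{0.6})$.

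*Step 2: convergence.* Put $h(\theta)=p_\theta\delta-\pi_{(1)}$. Then $h=-\nabla F$, where
$$
F(\theta)=\log p_*\exp\{-(\theta-\theta^*)^{\mathrm T}(\delta-\pi_{(1)})\}
$$
is strictly convex with minimum 0 at $\theta^*$. By (1) and Step 1,
$$
\theta_t=\theta_{t-1}+t^{-1}C^{-1}h(\theta_{t-1})+\varepsilon_t,
$$
with $\sum_t\varepsilon_t$ convergent. The bounded sequence $\theta_t'=\theta_t+\sum_{i>t}\varepsilon_i$ satisfies
$$
F(\theta_t')=F(\theta_{t-1}')-t^{-1}\{h(\theta_{t-1}')^{\mathrm T}C^{-1}h(\theta_{t-1}')+o(1)\}.
$$
For any $\epsilon>0$ and large $t$, this is a decrease of at least a fixed multiple of $1/t$ whenever $F(\theta_{t-1}')\ge\epsilon$. The increments tend to zero, so $F(\theta_t')\to0$ and $\theta_t\to\theta^*$.

Step 1 and Kronecker's lemma then give
$$
n^{-1}\sum_{t\le n}f_{\theta_t}(Y_t)\to p_*f_{\theta^*}\quad\text{almost surely}\tag{10}
$$
for every locally Lipschitz family in $\mathcal B_{1/2}$. Here replacing $\theta_{t-1}$ by $\theta_t$ changes the $t$th term by $o(1)$.

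*Step 3: linearization.* Write $\Delta_t=\theta_t-\theta^*$. Since $p_\theta\propto\exp\{-(\theta-\theta^*)^{\mathrm T}\delta\}\,p_*$, a fixed $f$ satisfies
$$
p_\theta f-p_*f=-\operatorname{cov}_{p_*}(f,\delta)(\theta-\theta^*)+O(|\theta-\theta^*|^2).\tag{11}
$$
In particular $C^{-1}h(\theta_t)=-\Delta_t+O(|\Delta_t|^2)$. Summing the expression for $t\Delta_t-(t-1)\Delta_{t-1}$ given by (1) yields
$$
n\Delta_n=C^{-1}M_n(U\delta)+O\Big(\sum_{t<n}|\Delta_t|^2\Big)+o(n^{1/3}).
$$
As $\Delta_t\to0$, there is a finite random $c_0$ with
$$
n|\Delta_n|\le c_0n^{0.6}+0.3\sum_{1\le t<n}|\Delta_t|.
$$
Thus $x_n=n^{0.4}|\Delta_n|$ satisfies $x_n\le c_0+\frac12\max_{t<n}x_t$, and so is bounded. Consequently $\sum_{t<n}|\Delta_t|^2=O(n^{0.2})$ and
$$
n\Delta_n=C^{-1}M_n(U\delta)+o(n^{1/3}).\tag{12}
$$
Put $\omega_{nt}=\sum_{i=t}^n1/i$. For fixed $f\in\mathcal B_{1/4}$, equations (9), (11) and (12) give
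$$
\sum_{t\le n}\{f(Y_t)-p_*f\}=M_n(f)-\operatorname{cov}_{p_*}(f,\delta)\,C^{-1}\sum_{t\le n}\omega_{nt}e_t(U\delta)+o(n^{1/3}).\tag{13}
$$

*Step 4: the Gaussian limit.* For two families in $\mathcal B_{1/4}$, the conditional covariance of $e_t(f)$ and $e_t(f')$ is $v_{\theta_{t-1}}(Y_{t-1})$, where
$$
v_\theta=K_\theta(g_\theta g_\theta')-(K_\theta g_\theta)(K_\theta g_\theta').
$$
This family is locally Lipschitz in $\mathcal B_{1/2}$. By (10), the averages of these conditional covariances converge to $\operatorname{cov}\{G(f_{\theta^*}),G(f'_{\theta^*})\}$.

The weights $\omega_{nt}$ decrease in $t$, are $O(\log n)$, and satisfy $n^{-1}\sum_t\omega_{nt}=1$ and $n^{-1}\sum_t\omega_{nt}^2\to2$. By summation by parts, inserting $\omega_{nt}$ or $\omega_{nt}^2$ in a convergent average multiplies its limit by 1 or 2, respectively. Hence inserting $\omega_{nt}-1$ multiplies it by 0, and inserting $(\omega_{nt}-1)^2$ multiplies it by 1.

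Multiply each $e_t$ by $1\{|\Delta_{t-1}|\le1\}$. This changes only finitely many terms almost surely, and bounded fourth moments then give the Lindeberg condition. The martingale central limit theorem (Hall & Heyde 1980, Corollary 3.1) gives, jointly,
$$
n^{-1/2}M_n(f)\to G(f_{\theta^*}),\qquad n^{-1/2}C^{-1}\sum_{t\le n}(\omega_{nt}-1)e_t(U\delta)\to\xi',
$$
with $\xi'$ as in the theorem. Together with (12)–(13), this proves (3)–(4).

*Step 5: the offline estimators.* Let $\Phi_n(\theta)$ be the left side of (2). For the global kernel, $-\partial_\theta T_\theta\delta$ is the variance matrix of $\delta$ given $x$. For the Barker kernel it is
$$
\sum_j\Gamma(l,j)\frac R{(1+R)^2}\{\delta(j)-\delta(l)\}\{\delta(j)-\delta(l)\}^{\mathrm T}.
$$
In both cases $-\Phi_n$ is the gradient of a convex function, and the second derivatives of $\Phi_n$ are uniformly bounded.

Differentiating $p_\theta(T_\theta\delta-\delta)=0$ at $\theta^*$ gives $p_*(\partial_\theta T_\theta\delta)=-D$. By (10), $\Phi_n(\theta^*)\to\pi_{(1)}$ and $\partial_\theta\Phi_n(\theta^*)\to-D$. By the inverse function theorem, for any $z_n\to\pi_{(1)}$ the equation $\Phi_n(\theta)=z_n$ has, for large $n$, a root
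$$
\theta^*+\{D^{-1}+o(1)\}\{\Phi_n(\theta^*)-z_n\}.
$$
The root is unique, by convexity and by strict convexity near it.

Taking $z_n=\pi_{(1)}$ and using $\operatorname{cov}_{p_*}(T\delta,\delta)=C-D$ in (4) proves (5).

For (6), note that $T_\theta$ depends on $\pi_j$ and $\zeta_j$ only through $\pi_j\mathrm e^{-\zeta_j}$. Thus $\hat\theta_n$ is the root for $z_n=\hat\pi_{(1)}$, plus the vector with entries $\log(\hat\pi_j/\pi_j)-\log(\hat\pi_1/\pi_1)$. It follows that $\hat\theta_n\to\theta^*$ almost surely, and
$$
\hat\theta_n-\theta^*=\frac1n\sum_{t\le n}\varphi(Y_t)+o_p(n^{-1/2}),\qquad
\varphi=C^{-1}(\delta-\pi_{(1)})-D^{-1}(\delta-T\delta).
$$
Since $p_*\varphi=0$ and $\operatorname{cov}_{p_*}(\varphi,\delta)=I-I=0$, (6) follows from (4). ∎

**Notation for the remaining proofs.** We work in $L^2(p_*)$. For a contraction $A$, put $\mathcal V_A(g)=\|g\|^2-\|Ag\|^2$. If $f=g-J\Psi g$, then
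$$
\sigma^2(f)=\mathcal V_\Psi(g)+\mathcal V_J(\Psi g).\tag{14}
$$
Let $\mathcal S$ be the space of functions of the label alone. Both $\Psi$ and its adjoint fix every element of $\mathcal S$.

Given $v\in\mathbb R^{m-1}$, define
$$
a=v^{\mathrm T}C^{-1}(\delta-\pi_{(1)}),\qquad c=v^{\mathrm T}D^{-1}\delta,\qquad f=a-(I-T)c=v^{\mathrm T}\varphi.
$$
Then $a,c\in\mathcal S$ and $f\perp\mathcal S$. Moreover,
$$
v^{\mathrm T}\Sigma_1v=\sigma^2(Ua),\qquad v^{\mathrm T}\Sigma_3v=\sigma^2(f).
$$

The examples also use a continuity property. On a finite space, $I-K+p_*$ is invertible whenever $K$ has a single recurrent class. Hence $\sigma^2(f)$ is continuous in $(K,f)$ at every such $K$.

**Proof of Theorem 2.** (i) If $U=T$, then $G(T\delta)=C\xi$. The limit (5) becomes $\xi-BC\xi'$, whose variance is $\Sigma_1+BVB$.

(ii) Suppose for now only that $J=T$, and put $N=I-J$. Let $g-J\Psi g=a$ and $k=\Psi g$. For $s\in\mathcal S$, the function $g-s$ solves the Poisson equation for $a-Ns$. Also $\mathcal V_\Psi(g-s)=\mathcal V_\Psi(g)$. By (14),
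$$
\sigma^2(a-Ns)=\mathcal V_\Psi(g)+\mathcal V_J(k-s).\tag{15}
$$
The choices $s=0$ and $s=a$ give the online variances for $U=I$ and $U=J$, and $s=c$ gives the stratified variance. Since $a=(I-\Psi)g+Nk$,
$$
N(k-c)=f-(I-\Psi)g\ \perp\ \mathcal S.\tag{16}
$$

For the global kernel, $J^2=J$, so $\mathcal V_J(h)=\langle h,Nh\rangle$. By (16),
$$
\mathcal V_J(k-a)-\mathcal V_J(k-c)=\langle c-a,N(c-a)\rangle=v^{\mathrm T}BDBv.
$$

(iii) For the Barker kernel, put $A_{lj}=w_l\Gamma(l,j)$. Summing over ordered pairs of distinct neighbors,
$$
\langle h,Nh\rangle=\frac12\,p_*\sum_{l,j}\frac{A_{lj}A_{jl}}{A_{lj}+A_{jl}}\{h(l,x)-h(j,x)\}^2\le\|h\|^2,
$$
because each summand is at most $A_{lj}h(l,x)^2+A_{jl}h(j,x)^2$. Thus $0\le J\le I$, and $N\le I-J^2\le2N$.

Put $e=k-c$ and $d=c-s$. By (16), $\langle e,Nd\rangle=0$. Therefore
$$
\mathcal V_J(e-3d)\le2\langle e-3d,N(e-3d)\rangle=2\langle e+3d,N(e+3d)\rangle\le2\mathcal V_J(e+3d).
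$$
Expanding both ends gives $8\mathcal V_J(e)\le9\mathcal V_J(e+d)$. By (15), $\sigma^2(f)\le\frac98\sigma^2(a-Ns)$ for every $s\in\mathcal S$. This proves the bound.

*Sharpness.* We construct an example with $\mathcal V_\Psi(g)=0$, at first allowing zero densities.

Take $m=2$ and integers $r\ge2$, $H\ge1$. Set $\Gamma(1,2)=1$, $\Gamma(2,1)=1/r$ and $\Gamma(2,2)=1-1/r$. For the two types $i\in\{+,-\}$, define
$$
\beta_+=1-\frac1r,\qquad\beta_-=\frac1r,\qquad\beta_i'=\frac{1-\beta_i}r,\qquad d_+=6r^2,\qquad d_-=-3r^2.
$$
Start with the points $(-,z)$, $|z|\le H$, and $(+,z)$, $|z|\le H+14r^2$, for integer $z$. Give $(i,z)$ mass $1/\beta_i$ under label 1 and mass $1/\beta_i'$ under label 2. All these masses are at most $r^2$. The Barker jump probabilities at $(i,z)$ are $\beta_i$ from label 1 and $\beta_i'$ from label 2.

Put $a(1)=-1$ and $a(2)=1$. At $(i,z)$, let $k=z$ under label 1 and $k=z+d_i$ under label 2. Define $g=a+Jk$. All values of $g$ and $k$ at $(i,z)$ are integers within $7r^2$ of $z$.

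Represent each state with label 1 by an arrow from $g$ to $k$ on the integer line, weighted by its mass. Here $g-k=\beta_id_i-1$, so arrows of type $+$ point down and those of type $-$ point up. If an arrow of type $-$ crosses a unit interval, then every translate of the type $+$ arrow that crosses it is present. The net downward weight there is at least
$$
\sum_i\frac{\beta_id_i-1}{\beta_i}\ge3r^2-2r^2>0.
$$
Hence the net downward weight is positive throughout the interval covered by the arrows.

For each unit interval $[z,z+1]$ in that range, add a point whose mass is this net weight under label 1 and zero under label 2. Give it $g=z$ and $k=z+1$. No jump is possible there, so $g=a+Jk$ still holds. The net weight across every unit interval is now zero. Thus $g$ and $k$ have the same distribution under label 1.

For label 2, $k-g=\beta_i'd_i-1$, and the same argument applies with directions reversed. We add points carrying only label 2, with $g=z+1$ and $k=z$.

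Normalize all masses to obtain $p_*$, and hence $\pi$, $P_1$ and $P_2$. Define
$$
\Psi_j(x,\cdot)=P_j\{\,\cdot\mid g(j,\cdot)=k(j,x)\}.
$$
The equality of distributions shows that $\Psi_j$ preserves $P_j$, that $\Psi g=k$, and that $\mathcal V_\Psi(g)=0$. Also $g-J\Psi g=a$, so $p_*a=0$ and $\pi_1=\pi_2=1/2$. Thus $a$ has the required form, with $v=1/2$.

Every state can keep its label and then move to any state with that label whose $g$ value equals its $k$ value. The added points link consecutive values, and jumps link the two labels. The transition graph is therefore connected. Since the chain has a stationary distribution charging all these states, it is irreducible on them.

At $(i,z)$, mass times jump probability equals 1, and the nontrivial eigenvalue of $J$ is $1-\beta_i-\beta_i'$. Write $\bar s=s(2)-s(1)$. By (15), up to the common normalization,
$$
\sigma^2(a-Ns)=\sum_{(i,z)}(2-\beta_i-\beta_i')(d_i-\bar s)^2.
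$$
By (16), $\bar c$ is the average of $d_i$ over the points $(i,z)$, which tends to $3r^2/2$ as $H\to\infty$. The two online schemes have $\bar s=0$ and $\bar s=2$. Letting $H\to\infty$ and then $r\to\infty$, we obtain in both cases
$$
\frac{\Sigma_3}{\Sigma_1}\to\frac{(9/2)^2+2(9/2)^2}{6^2+2\cdot3^2}=\frac98.
$$

It remains to make the densities positive. Let $P_j^\epsilon$ mix $P_j$, with weight $1-\epsilon$, and the uniform distribution off its support, with weight $\epsilon$. Extend $\Psi_j$ as the identity off that support, and use the moves $(1-\epsilon)\Psi_j+\epsilon P_j^\epsilon$. Every $K_\theta$ now has positive entries, so (C1)–(C2) hold. As $\epsilon\to0$, $K$ converges to the chain above together with transient states. By continuity, the variances converge to those just computed. ∎

The next lemma is a variational bound for two alternating reversible kernels. Related comparisons are given by Maire et al. (2014) and Andrieu (2016).

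**Lemma 2.** *Let $A_1,A_2$ be self-adjoint contractions on a Hilbert space. If*
$$
g-A_1A_2g=(I-A_1)h_1+(I-A_2)h_2=(I+A_2)h_4-(I+A_1)h_3,
$$
*then*
$$
\mathcal V_{A_1}(A_2g)+\mathcal V_{A_2}(g)\le\mathcal V_{A_1}(h_1)+\mathcal V_{A_2}(h_2)+\mathcal V_{A_1}(h_3)+\mathcal V_{A_2}(h_4).
$$

*Proof.* Give pairs the seminorm $|\cdot|$ whose square is $\mathcal V_{A_1}\oplus\mathcal V_{A_2}$. Put $x=(h_1,h_2)$, $x'=(h_3,h_4)$ and $z=(A_2g,g)$. The pair $z$ satisfies both representations. Hence $(u_1,u_2)=z-x$ and $(u_3,u_4)=z-x'$ obey
$$
(I-A_1)u_1+(I-A_2)u_2=0,\qquad(I+A_1)u_3=(I+A_2)u_4.
$$
Their semi-inner product is therefore
$$
\langle(I-A_1)u_1,(I+A_1)u_3\rangle+\langle(I-A_2)u_2,(I+A_2)u_4\rangle=0.
$$
Thus $|2z-x-x'|=|x-x'|$, and $|z|^2\le\frac14(|x+x'|+|x-x'|)^2\le|x|^2+|x'|^2$. ∎

**Proof of Theorem 3.** Adjoin the proposed label $j$ to the state, and work in $L^2$ of the law $p_*(l,\mathrm dx)\Gamma(l,j)$. Let $\Pi$ be conditional expectation given $(l,x)$. Let $Q$ be conditional expectation given $x$ and the unordered pair $\{l,j\}$.

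The kernel $Q$ exchanges $l$ and $j$ with probability $R/(1+R)$. Exchanging them with probability $\min(1,R)$ gives the self-adjoint contraction
$$
A_1=Q-\kappa(I-Q),\qquad\kappa=\min(R,1/R),
$$
and multiplication by $\kappa$ commutes with $Q$. On functions of $(l,x)$, we have $\Pi A_1=J$ and $\Pi Q=T$. Put $A_2=\Psi\Pi$. By assumption, $A_2$ is self-adjoint and $0\le A_2\le I$.

Suppose that $h=g_0-J\Psi g_0$ on the original space. Then $g=h+A_1\Psi g_0$ satisfies $\Pi g=g_0$ and $g-A_1A_2g=h$. Moreover,
$$
\mathcal V_{A_1}(A_2g)+\mathcal V_{A_2}(g)=\|g\|^2-\|g-h\|^2=2\langle h,g_0\rangle-\|h\|^2=\sigma^2(h).\tag{17}
$$

Let $g$ now be this solution for $h=a$. Put $u=(I-A_2)g$ and $\tau=2\langle g,A_2(I-A_2)g\rangle\ge0$. Define
$$
f_0=a-(I-Q)c,\qquad\chi=f_0-u,\qquad\eta=f-f_0.
$$
Since $f=\Pi f_0$, we have $A_2\eta=0$, $\eta\perp f$ and
$$
\|f_0\|^2=\|f\|^2+\|\eta\|^2=\|f+\eta\|^2.
$$
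Since $a-u=(I-A_1)A_2g$, we have $Q\chi=0$. Both $f_0$ and $u$ are orthogonal to $\mathcal S$, so $\chi$ is too. As $f_0=(a-c)+Qc$, it follows that $\chi\perp f_0$. By (17),
$$
\sigma^2(a)\ge\mathcal V_{A_2}(g)=\|u\|^2+\tau=\|f_0\|^2+\|\chi\|^2+\tau.\tag{18}
$$

Apply Lemma 2 to the solution for $h=f$, with
$$
h_1=\frac\chi{1+\kappa},\qquad h_2=g+\eta,\qquad h_3=-\frac{Qc}2,\qquad h_4=\frac{a-c}2+\eta.
$$
The two required representations are $f=\chi+(f-\chi)$ and $f=(a-c+\eta)+Qc$. The four terms in the bound are, respectively, at most $\|\chi\|^2$, equal to $\|f-\chi\|^2+\tau$, equal to 0, and equal to $\|\eta\|^2$. Also $2\langle f,\chi\rangle=\langle f+\eta,\chi\rangle$, because $\chi\perp f_0$. Hence
$$
\sigma^2(f)\le2\|\chi\|^2+\|f_0\|^2+\|f_0\|\,\|\chi\|+\tau\le\tfrac94\|\chi\|^2+2\|f_0\|^2+\tau.
$$
By (18), this is at most $\frac94\sigma^2(a)$.

For the last assertion, take $m=2$, equal weights, $\Gamma(1,2)=\Gamma(2,1)=1$, and
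$$
\mathcal X=\{0,+,-\},\qquad P_1=(\tfrac12,\tfrac13,\tfrac16),\qquad P_2=(\tfrac12,\tfrac16,\tfrac13).
$$
Let $\Psi_j$ send $\pm$ to 0, and send 0 to $\pm$ with probability $2P_j(\pm)$. These moves are reversible, and $K$ is irreducible.

At every second step $X_t=0$, and the next jump is then certain to change the label. Centered functions of the label thus have bounded partial sums, so their asymptotic variances vanish. In particular $\sigma^2(a)=0$. Here $T\delta=w_2$, so $\sigma^2(f)=D^{-2}\sigma^2(w_2)$ for $v=1$.

If $\sigma^2(w_2)$ were zero, its Poisson solution would satisfy $g(y')=g(y)-\{w_2(y)-\frac12\}$ on every possible transition $y\to y'$. But $w_2-\frac12$ has sum $-\frac16$ around the cycle $(1,0)\to(2,+)\to(1,0)$. Hence $\sigma^2(f)>0$.

Now replace $\Psi_j$ by the reversible kernel $(1-\epsilon)\Psi_j+\epsilon P_j$. Every $K_\theta$ is irreducible. It is also aperiodic, because $q_2/q_1$ is nonconstant and so some jump can be rejected. By continuity, as $\epsilon\to0$, $\Sigma_1\to0$ while $\Sigma_3$ has a positive limit. ∎

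**Proof of Theorem 4.** Take equal weights, $\mathcal X=\{+,-\}$ and $0<\epsilon\le1/4$. Set
$$
P_1=P_3=(\tfrac12,\tfrac12),\qquad P_2=(1-\epsilon,\epsilon).
$$
Let $\Psi_1,\Psi_2$ draw independently from $P_1,P_2$, and let $\Psi_3=(1-\epsilon)I+\epsilon P_3$. These moves are reversible and nonnegative definite. They have positive entries and some jump can be rejected, so (C1)–(C2) hold. Take $v=(1,0)^{\mathrm T}$, so that $a=3(\delta_2-\delta_1)$.

For either acceptance rule, each of $(1,-)$, $(2,+)$ and $(2,-)$ leads to $(1,+)$ with probability bounded below uniformly in $\epsilon$. The same holds for the transition from $(1,+)$ to $(2,+)$. The number of visits to labels 1 and 2 during an excursion from $(2,+)$ therefore has a uniformly geometric tail.

By regeneration, $\sigma^2(a)$ is $p_*(2,+)$ times the second moment of the sum of $a$ over that excursion. Since $a$ vanishes at label 3, $\sigma^2(a)$ is bounded. By Theorems 2(iii) and 3, so is the variance of the local stratified estimator.

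Now take $T$ global. Then $\phi=Tc$ depends only on $x$, and $f\perp\mathcal S$ gives
$$
c(l)=a(l)+P_l\phi,\qquad f(l,x)=\phi(x)-P_l\phi.
$$
Put $d=\phi(+)-\phi(-)$. The identity $\sum_lP_l(-)\{c(l)-\phi(-)\}=0$ becomes
$$
d\{\tfrac12+\epsilon(1-\epsilon)\}=\tfrac32-3\epsilon.
$$
Thus, at $y=(3,-)$, we have $f(y)=-d/2\to-3/2$ as $\epsilon\to0$.

The chain leaves $y$ with probability at most $2\epsilon$, and $p_*(y)=1/6$. Let $g$ solve the Poisson equation for $f$. Given $Y_0=y$, the increment $g(Y_1)-g(y)$ has mean $-f(y)$ and is nonzero with probability at most $2\epsilon$. By the Cauchy–Schwarz inequality,
$$
\sigma^2(f)\ge p_*(y)\operatorname{var}\{g(Y_1)\mid Y_0=y\}\ge\frac{f(y)^2}6\Big(\frac1{2\epsilon}-1\Big)\to\infty.\qquad∎
$$
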